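# Inhibitory Integrate and Fire Networks, Piecewise Contraction and Robust Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct finite networks of inhibitory leaky integrate and fire neurons whose return map is piecewise contractive outside a null set, and whose spike trains are nevertheless chaotic forever. For Lebesgue almost every initial state, two of the neurons emit a sequence with the statistics of independent coin tosses. Every state is sensitive. The graph of synapses being fixed, these properties hold on an open set of all the parameters: weights, leak rates, currents, thresholds and lower bounds of the potentials. This open set contains networks of identical neurons, and on an open and dense part of it the null set is empty. Thus stable chaos in a finite network need be neither transient nor exceptional. The construction uses instantaneous synapses, the lower bound of the potentials, and a specially designed graph which is not complete.

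## 1. Introduction

An inhibitory network of leaky integrate and fire (IF) neurons is a dissipative system. It does not amplify the perturbations that preserve the order of the spikes. One therefore expects it to end up firing periodically, unless its parameters have been tuned.

Many results support this expectation. Cessac [3] obtained generic periodicity for a discrete time IF model. In continuous time, convergence to periodic patterns was studied by Jin [9] and by Catsigeras, Rovella and Budelli [5] for globally coupled networks. Jahnke, Memmesheimer and Timme [7] treated delayed inhibition on strongly connected graphs, under a statistical assumption on the time margins between events. Diluted inhibitory networks can fire irregularly with negative Lyapunov exponents [15]. In finite networks this *stable chaos* [13] is observed as a long transient before a periodic regime.

The theory of piecewise contractions points in the same direction. Asymptotic periodicity is generic, in various senses, in the classes of [1, 6, 8, 12]. Piecewise contractions with positive topological entropy were found by Kruglikov and Rypdal [10] and by Catsigeras, Guiraud, Meyroneinc and Ugalde [4]. Those examples rest on an exact coincidence: the attractor is placed on the discontinuity set.

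Our starting point is the work of Catsigeras and Guiraud [2], who asked whether the results of [3] hold in continuous time. They gave conditions for the return map of an IF network to be piecewise contractive. They then split the phase space into a *stable* set and a *sensitive* set, and proved that limit cycles attract the stable set. They left open the size of the sensitive set and whether it can carry true chaos.

We show that in a piecewise contractive network the sensitive set can be the whole space, that it can be chaotic, and that no tuning is needed. Here is a short form of the result.

**Theorem 1.** *Consider inhibitory leaky IF networks with instantaneous synapses and potentials bounded from below. There are a finite directed graph, and a nonempty open set of parameters of networks on this graph, for which:*

*1) the return map is piecewise contractive in the whole phase space, for an adapted metric;*

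*2) for almost every initial state, the spikes of two given neurons spell a sequence which is generic for a Bernoulli measure of positive entropy;*

*3) every state is sensitive.*

*The same holds for networks of identical neurons and an open set of weights, provided a null set is removed in 1).*

The full statement is Theorem 2. It does not contradict [2], whose hypothesis (H3) requires a complete graph. Nor does it contradict the genericity theorems for abstract piecewise contractions, which allow perturbations that the parameters of our networks cannot produce.

The proof has three ingredients.

The source of chaos is bisection. Three spike times $a<x<b$ are stored, and $[a,b]$ is repeatedly replaced by the part that contains $x$. All differences shrink, while the ratio $(x-a)/(b-a)$ follows an expanding map. The idea of hiding expansion in the directions around a point of the discontinuity set comes from [10].

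Bisection needs comparisons with no bias at all, although the response times of the neurons are unknown. We route any two spikes that will be compared through the same neurons, in different orders. Their unknown delays then cancel identically. A similar use of commuting delays is made in optical loop experiments [14]. Computing with spike time differences by means of delay and comparison modules goes back to Maass [11].

Finally, the result must hold for almost all initial states. The network therefore repairs itself, and renews its data from a neuron that almost surely keeps a trace of the initial state.

Section 2 gives the model. Sections 3 to 5 construct the network, and Section 6 studies its dynamics. Simultaneous spikes in the clock of the network are treated in the Appendix.

## 2. Integrate and fire neural network

### 2.1 Definition of the model

Fix a directed graph without loops on a finite set of neurons. A *parameter* $\pi$ consists of numbers $\gamma_i>0$ and $\alpha_i<0<\theta_i<\beta_i$ for each neuron, and of a weight $H_{ji}<0$ for each edge $j\to i$. For the other pairs, $H_{ji}=0$. Between spikes,
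$$\dot V_i=\gamma_i(\beta_i-V_i).$$
When the neurons of a set $J$ reach their thresholds $\theta_i$, they fire, and
$$V_i\mapsto 0\quad(i\in J),\qquad V_i\mapsto\max\Big\{\alpha_i,\ V_i+\sum_{j\in J}H_{ji}\Big\}\quad(i\notin J).$$
For identical neurons this is the inhibitory case of the model of [2]. The lower bound $\alpha_i$ is their hypothesis (H1).

The phase space is $Q=\prod_i[\alpha_i,\theta_i)$, with the supremum norm. For $\mathbf V\in Q$, let $J(\mathbf V)$ be the first set of neurons to fire, and $\rho(\mathbf V)$ the state just after. The Poincaré map of [2] is the restriction of $\rho$ to the section $\Sigma$ of states with a zero coordinate. The waiting time before the first spike is Lipschitz on $Q$, and $\rho$ is Lipschitz on each set where $J$ is constant.

A neuron $(\gamma,\alpha,\theta,\beta)$ has two characteristic times,
$$T_0=\frac1\gamma\log\frac{\beta}{\beta-\theta}\ <\ T=\frac1\gamma\log\frac{\beta-\alpha}{\beta-\theta}.$$
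The *free period* $T_0$ bounds its interspike intervals from below, and $T$ is the time it needs to go from $\alpha$ to $\theta$. We fix a reference neuron satisfying:

**(A)** $\alpha<-\theta$, and $T/T_0$ is irrational.

### 2.2 The main result

Given two neurons $O_0,O_1$, the *output* $\omega(\mathbf V)$ is the list of the indices, 0 or 1, of their successive spikes. If they fire together, 0 is listed first.

**Theorem 2.** *Under hypothesis (A), there are a graph, two neurons $O_0,O_1$, a parameter $\pi_0$ at which all the neurons are copies of the reference neuron, and a neighborhood $\mathcal U$ of $\pi_0$ with the following properties. For every $\pi\in\mathcal U$ there is a null set $\mathcal N=\rho^{-1}(\mathcal N)$, empty if the free periods are pairwise distinct, such that:*

*1) There are $C>0$ and $\mu<1$ with*
$$\|\rho^l(\mathbf V)-\rho^l(\mathbf W)\|\le C\mu^l\|\mathbf V-\mathbf W\|$$
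*whenever $\mathbf V,\mathbf W\notin\mathcal N$ and $J(\rho^i\mathbf V)=J(\rho^i\mathbf W)$ for $0\le i<l$.*

*2) Outside $\mathcal N$, after a bounded time, the output is emitted at a constant positive rate. There is $q\in(0,1)$ such that, for almost every $\mathbf V$, each word with $i$ zeros and $j$ ones has frequency $q^i(1-q)^j$ in $\omega(\mathbf V)$.*

*3) There is $c>0$ such that the outputs of any set of positive Lebesgue measure have at least $e^{ck}$ different prefixes of length $k$, for all large $k$.*

*4) There is $\nu>0$ such that every neighborhood of every $\mathbf V\in Q$ contains a state $\mathbf W$ with $\|\rho^l(\mathbf V)-\rho^l(\mathbf W)\|\ge\nu$ for some $l\geq1$. The same is true within $\Sigma$.*

Part 1) gives piecewise contraction in the sense of [2, Theorem 3], by the argument used there. Take $\mu<\mu_1<1$ and $l_0$ with $C\mu^{l_0}\le\mu_1^{l_0}$. On each set where the first $l_0$ firing sets are constant, $\rho$ contracts the metric $\sum_{l<l_0}\mu_1^{-l}\|\rho^l\mathbf V-\rho^l\mathbf W\|$ by the factor $\mu_1$.

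The stable points of [2] are in particular Lyapunov stable, so part 4) says that there are none. Hence Theorem 2 implies Theorem 1.

### 2.3 Conventions

A synapse $j\to i$ is *strong* if $H_{ji}<\alpha_i-\theta_i$. A spike sent through it *floors* $i$, that is, sets $V_i=\alpha_i$, unless $i$ fires at that very instant. **All synapses below are strong unless a weight is specified.**

Consider the quantity $e^{\gamma t}(\beta-V(t))$ for one neuron. It is constant between spikes. It is multiplied by $\beta/(\beta-\theta)$ when the neuron fires. It increases by $|H|e^{\gamma s}$ when a spike of weight $H$ arrives at time $s$ without flooring the neuron. So a neuron which is floored at time $s_0$, and then receives such spikes at times $s_l$, fires at the time $t$ given by
$$(\beta-\theta)e^{\gamma t}=(\beta-\alpha)e^{\gamma s_0}+\sum_l|H_l|e^{\gamma s_l}.\tag{1}$$

Put $\kappa=e^{-\gamma T_0}$. During a time $T_0$ without input, a potential $v<0$ becomes $\kappa v+\theta$, with no spike. A potential $v\ge0$ comes back to $v$, after one spike.

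We describe the network at $\pi_0$. For nearby $\pi$, each neuron has its own $T$ and $T_0$. We write $o(1)$ for quantities tending to 0 as $\pi\to\pi_0$. The construction imposes finitely many strict inequalities, and $\mathcal U$ is chosen last, so as to preserve them. A *constant* may depend on $\pi$, but not on the state. *After the transient* means after a time bounded independently of the initial state.

## 3. A globally attracting clock

The clock consists of neurons $S,D,Z,C_0,A_1,C_1,\dots,A_n,C_n$, with synapses
$$S\to D,\qquad S\to C_0,\qquad D\to C_0\to A_1\to C_1\to\cdots\to A_n\to C_n,\qquad C_1\to Z.$$
It receives nothing from the rest of the network. In particular, $S$ fires periodically. Let $N$ be an integer, and let $B$ be $N$ times the free period of $S$.

**Proposition 3.1.** *For $N$ large and any $n\ge1$, the weights can be chosen so that, for $\pi$ near $\pi_0$, the following holds after the transient, outside a set $\mathcal N$ as in Theorem 2.*

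*a) The neurons $A_j$ and $C_j$ fire with period $B$, at constant delays from one in every $N$ spikes of $S$. Each $C_j$ fires once per period. At $\pi_0$, the phase of $C_j$ is that of $C_0$ plus $j\sigma$, where $\sigma/B$ is irrational. The neuron $D$ fires once per period, and its potential, read once per period, follows an affine contraction.*

*b) The potential $w$ of $Z$ just before a spike of $C_1$ follows a map $w\mapsto w^*+\kappa_Z(w-w^*)$, with $\kappa_Z=\kappa+o(1)$. Before the next spike of $C_1$, the neuron $Z$ fires $N-1$ times, spaced by its free period. These times are smooth functions of $w$ with negative derivative.*

*c) If $E\subset\mathbb R$ is null, the initial states for which one of these values $w$ lies in $E$ form a null set.*

*Proof.* A *tie* is a simultaneous firing of a neuron and of one of its presynaptic neurons. We ignore ties here. They are treated in the Appendix, where $\mathcal N$ is defined.

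**Step 1: the neuron $D$.** Give $S\to D$ the weight $\eta-\theta$, with $\eta>0$ small. Let $v\le\eta$ be the potential of $D$ just after a spike of $S$. Its next value is
$$f(v)=\kappa v+\eta\quad\text{if }v<0,\qquad v+\eta-\theta\quad\text{if }v>0.$$
Only in the second case does $D$ fire, and it does so a time $O(\eta)$ before $S$. Consider
$$g(v)=f^{N-1}(v+\eta-\theta)=\kappa^{N-1}(v-\theta)+\eta(1+\kappa+\dots+\kappa^{N-1}).$$
The equation $g(\eta/2)=\eta/2$ has a positive solution $\eta=O(\kappa^N)$. Then $g$ maps $[0,\eta]$ into its interior. We move $\eta$ slightly so that, in addition, no $f^j(\alpha)$ is zero.

Since $f(v)<\eta$ only if $v<0$, all the intermediate values in the definition of $g$ are negative. So $g$ is the true return map of $(0,\eta]$. Negative values increase by at least $\eta$ at each step, and therefore reach this interval in bounded time. For nearby $\pi$, both branches remain affine and the strict inequalities persist.

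**Step 2: the neuron $C_0$.** Give $S\to C_0$ the weight $\eta'-\theta$, and put $\tilde f(v)=\kappa v+\eta'$. We require $0<\tilde f^{N-2}(\alpha)<\eta'$. This holds for an open interval of values $\eta'=O(\kappa^N)$.

When $D$ floors $C_0$, the spike of $S$ that closely follows floors it again. Count the spikes of $S$ from this one, numbered 0. Then $C_0$ first fires just before the spike $N-1$, which sends it near $-\theta$. It does not fire again before the next spike of $D$. Its firing time is thus a spike time of $S$ plus a constant, and does not depend on the exact firing time of $D$.

**Step 3: the chain.** Write $B=T+n_0T_0+r$ with $n_0$ an integer and $0<r<T_0$, which is possible by (A). Suppose that $C_{j-1}$ fires at the times $s+B\mathbb Z$. Once floored, $A_j$ fires at $s+T+lT_0$ for $0\le l\le n_0$, and is floored again at $s+B$.

The interspike intervals of $A_j$ are $T_0<T$, except for one pause of length $T+r$ in each period. As $T<T+r<T+T_0$, the neuron $C_j$, once floored, fires exactly once per period, during the pause. Its phase is $s+\sigma$ with $\sigma=T-r$. Finally, $\sigma/B=(2T+n_0T_0)/(NT_0)-1$ is irrational. This proves a).

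**Step 4: the neuron $Z$.** Give $C_1\to Z$ a weight $-h$ with
$$\theta<h<\min\{|\alpha|,\ \theta/\kappa,\ \theta+(1-\kappa)|\alpha|\}.$$
After a period without input we have $w\ge0$. Then $\alpha<w-h<0$, and the next value of $w$ is $\kappa(w-h)+\theta\in(0,\theta)$. By Section 2.3, the map remains affine for nearby $\pi$, and the firing times depend on $w$ as stated. This proves b).

**Step 5: proof of c).** After a time $T_0$ without input, $V_Z\ge\min\{0,\kappa\alpha+\theta\}>\alpha+h$. Hence $Z$ can be floored only by the first spike of $C_1$, and only if this spike comes before time $T_0$. In that case $C_1$ has not been floored, because $T_0<T$. So it fires at its free firing time $\chi$, which is a smooth function of $V_{C_1}(0)$ with nonzero derivative.

Fix all the initial potentials except those of $C_1$ and $Z$. This fixes the times of the periodic spikes of $C_1$. Let $t$ be one of them, and fix also the sequence of firings and floorings of $C_1$ and $Z$ before $t$. There are countably many such choices.

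If $Z$ is never floored, $V_Z(t^-)$ is a nonconstant affine function of $V_Z(0)$. Otherwise, $e^{\gamma_Zt}(\beta_Z-V_Z(t^-))$ is a combination, with positive coefficients, of terms $e^{\gamma_Zs}$, where $s$ runs over spike times of $C_1$. The first of these times is $\chi$. Each of the others is either $\chi$ plus a constant, or independent of $\chi$. So the derivative with respect to $\chi$ is positive.

In both cases null sets have null preimages, and Fubini's theorem gives c). ∎

We call the neurons $C_j$ *ticks*. By a), if $n$ is large there is a tick as close as we wish to any phase of $\mathbb R/B\mathbb Z$. We will use finitely many ticks, and take $n$ large enough to provide them.

## 4. A network that controls one spike train

We now add a neuron, the *hub*, which fires once in each period, at times $mB+\tau_m$. The period with index $m$ is called the *beat* $m$. At each beat a finite automaton chooses one of the following instructions, which prescribes a value for $\tau_m$.

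| instruction | value |
|---|---|
| $\mathrm{copy}_d$ ($d\ge1$) | $\tau_{m-d}+e_d$ |
| test | $\min\{\tau_{m-1}+e_1,\ \tau_{m-2}+e_2\}$ |
| mix | $\Psi(\tau_{m-1},\tau_{m-2})$ |
| low, mid, high | $c_-,\ c_0,\ c_+$ |
| seed | $\xi(w_m)$ |

Here $w_m$ is the last value of $w$ before the beat $m$, and
$$\Psi(s,t)=\gamma_M^{-1}\log\big(\psi_1e^{\gamma_Ms}+\psi_2e^{\gamma_Mt}\big).$$
Each state of the automaton carries an instruction, and possibly an output symbol. The next state depends on the present one and, after a test, on one bit.

**Proposition 4.1.** *Let $\delta>0$ be small, let $0<\varepsilon<\delta/10$, and let an automaton be given. There is a network containing the clock such that, for $\pi$ near $\pi_0$, outside $\mathcal N$ and after the transient:*

*a) The automaton makes one step per beat, and its state is coded by the firing of certain neurons. The neuron $O_i$ fires exactly when the state carries the symbol $i$.*

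*b) For a suitable origin of time, $\tau_m$ is the point of a fixed interval $[\delta_-,\delta_+]$ closest to the value of the instruction. If the value of a test lies in this interval, its bit tells whether $\tau_{m-1}+e_1\le\tau_{m-2}+e_2$.*

*c) The constants $e_d$, $c_0$, $c_\pm\mp\delta/4$, $\delta_\pm\mp\delta$, $\Psi(0,0)$, $\gamma_M-\gamma$, $\psi_1-\sqrt\kappa$ and $\psi_2-(1-\sqrt\kappa)$ have modulus at most $\varepsilon$. Near $w^*$, the function $\xi$ is smooth, $|\xi|\le\varepsilon$ and $\xi'\ne0$.*

*d) Each neuron outside the clock is floored in every beat. Its spike times, counted from $mB$, are Lipschitz functions of $w_m$ and of a bounded number of preceding values of $\tau$.*

We have no control over the exact values of the errors $e_d$. What matters is that the test involves the same $e_1,e_2$ as $\mathrm{copy}_1$ and $\mathrm{copy}_2$.

*Proof.* Below, $\approx$ means equality up to a tolerance small enough for c). We take $N$ large in terms of this tolerance. We choose the origin of phases so that $C_1$ fires within $T_0$ of the phase $B/2$, and so that, when $w=w^*$, the spikes of $Z$ are at distance at least $T_0/4$ from the phases $-2T$ and $-T$.

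**Step 1: windows.** Put $\Delta=T_0/20$, and assume $2\delta<\Delta$. Each new neuron is given a *window* $[\varphi-\ell,\varphi]\subset\mathbb R/B\mathbb Z$, with $T\le\ell\le T+T_0$. We call $\varphi$ its phase. The neuron receives synapses from ticks whose phases lie outside $[\varphi-\ell-\Delta,\varphi+\Delta]$ and cut the complementary arc into pieces shorter than $\Delta$.

One of the first two of these ticks floors the neuron, and the following ones keep it silent. So, whatever its other inputs, it is silent from $\varphi+2\Delta$ until a time $T-2\Delta$ after its next window opens. In particular:

**(W)** If $\ell=T$, the neuron fires at most once per beat, within $2\Delta$ of its phase.

**Step 2: lines and the mixer.** A *relay* has $\ell=T$ and one more presynaptic neuron, its *parent*. If the parent fires within $2\delta$ of the opening of the window, the relay fires a time $T$ later.

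A *double relay* is the same with $\ell=T+T_0$. It fires twice, the second time $T+T_0$ after its parent. Its first spike does not matter to the next neuron, which is floored again by the second.

A *line* is a chain of relays and double relays, with consecutive windows, ending with a relay. It delays every spike that enters it near the intended phase by the same constant. By (A), the gaps between the available delays $jT+j'(T+T_0)$ tend to zero at infinity. So all large delays can be approximated.

The *mixer* has the window $[B/2,\ B/2+T+T_0/2]$. It is floored by a line of delay $\approx B/2$ issued from the hub. It also receives, through a synapse which is not strong, a line of delay $\approx 3B/2+T_0$ issued from the hub. This second input arrives about $T_0$ after the first. Its weight is chosen by (1) so that it postpones the firing by $T_0/2$. For $\delta$ small, it arrives before the mixer fires and does not floor it, so (1) applies. At the intended phases, the two terms on the right of (1) are in the proportion $\sqrt\kappa:(1-\sqrt\kappa)$. The mixer is followed by a line of delay $\approx B/2-3T-T_0/2$.

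**Step 3: gates and the hub.** The hub has the window $[-T,0]$. The *gates* are relays with window $[-2T,-T]$. Every gate inhibits the hub and all the other gates. Their parents are as follows.

- The gate of $\mathrm{copy}_d$ follows a line of delay $\approx dB-2T$ issued from the hub.
- The gate of mix follows the line issued from the mixer.
- The gates of low, mid and high follow ticks of phases $\approx-2T-\delta/4$, $\approx-2T$ and $\approx-2T+\delta/4$.
- The gate of seed is like that of mid, with an additional synapse of very small weight from $Z$.
- A last gate, the *guard*, follows a tick of phase $\approx-2T+\delta$.

The hub also receives a tick of phase $\approx-T-\delta$.

Assume only that the ticks have become periodic. By (W), the gates can fire only within $2\Delta$ of the phase $-T$. The guard fires at $\approx-T+\delta$, unless another gate fires earlier. At the first spike of a gate, every gate either fires or is floored, and none fires again in that beat. The hub fires a time $T$ after the later of this spike and its additional tick. Hence it fires exactly once per beat, with $\tau_m\in[\delta_-,\delta_+]$.

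This argument did not use the content of the lines. It follows that, a bounded time later, all the lines and the mixer work as in Step 2, whatever the initial state.

**Step 4: the automaton.** Divide the period into equal parts of length $s\in[0.3T,T/3]$. The *layer* $j$ consists of relays with phase $-T+js$, whose parents are ticks. We also place the gates in layer 0. A neuron may receive *vetoes*, which are synapses from the two preceding layers. The guard receives none.

By (W), a veto to a neuron of phase $\varphi$ arrives between $\varphi-0.77T$ and $\varphi-0.2T$. It postpones the firing beyond $\varphi+2\Delta$, and so cancels it. Thus a neuron of a layer, other than a gate, fires exactly when none of its vetoing neurons has fired.

Code the state of the automaton by the firing of some neurons of layer 0. Take as test bit the firing of the gate of $\mathrm{copy}_1$. The layers work as follows.

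- Layer 1 computes the negations of all these bits.
- Layer 2 has one neuron for each possible vector of bits, vetoed by the bits and negations that contradict it. Exactly one of its neurons fires.
- Each later layer copies the previous one: every neuron is vetoed by all the neurons of the previous layer except its counterpart.
- In the next layer 0, any Boolean function of the vector is obtained by taking vetoes from the vectors where the function vanishes.

In this way we compute the next state and drive $O_0$ and $O_1$. Vectors that code no state are sent to a fixed state. We also veto all the gates except the guard and the gate of the next instruction. For a test, we leave open the gates of both $\mathrm{copy}_1$ and $\mathrm{copy}_2$. This gives a).

**Step 5: the values.** Define $e_d$ so that $dB+e_d$ is the total delay through the line of $\mathrm{copy}_d$, its gate and the hub. Then b) follows from Step 3. The formula for $\Psi$ follows from (1), with $\gamma_M$ the leak rate of the mixer.

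After the transient, $w_m$ is close to $w^*$. The window of the seed gate then contains at least one spike of $Z$, since $T_0<T$, and none near its ends. By (1) and Proposition 3.1 b), $\xi$ is smooth with negative derivative. The rest of c), and d), hold by construction. ∎

## 5. Exact operations with inexact neurons

### 5.1 Cancellation of the errors

We store $K=10$ real numbers in the spike train of the hub. Put
$$u_j=4^j\ \ (1\le j\le K),\qquad v_i=4^{K+1+i}\ \ (0\le i\le K),\qquad R=3+\sum_ju_j+\sum_iv_i.$$
A *round* consists of $R$ consecutive beats, which we number $u_K+1,\dots,u_K+R$. Before the round, the *register* $j$ contains
$$x_j=\tau_{u_j}-e_{u_j}.$$
After the round, it contains $\tau_{R+u_j}-e_{u_j}$. We say that the value of an instruction is *truncated* if it lies outside $[\delta_-,\delta_+]$.

**Lemma 5.1.** *There are constants $q=1-\sqrt\kappa+O(\varepsilon)$ and $p=O(\varepsilon)$ with the following property. Define $x*y$ by*
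$$e^{\gamma_M(x*y)}=(1-q)e^{\gamma_Mx}+qe^{\gamma_My}.$$
*If no value is truncated, one round can simultaneously:*

*a) decide whether $x_j\le x_{j'}$, for one prescribed pair of registers;*

*b) put in each register $i$ either $x_j*x_{j'}+p$, for a pair $(j,j')$ prescribed for this $i$, or the value of low, mid, high or seed, minus $e_{u_i}$.*

*The instructions of the round do not depend on $\pi$.*

*Proof.* To *jump by $d$* from a beat $m$ means to execute $\mathrm{copy}_d$ at the beat $m+d$. Give the comparison the index $i=0$. For each $i$ with a prescribed pair $(j,j')$, we use two routes.

- From $u_j$, jump by $v_i$, then by 2, then by each $u_l$ with $l\ne j$.
- From $u_{j'}$, jump by $v_i$, then by 1, then by each $u_l$ with $l\ne j'$.

Put $s_i=v_i+\sum_lu_l$ and $E_i=e_{v_i}+\sum_le_{u_l}$. The routes end with
$$\tau_{s_i+2}=x_j+E_i+e_2,\qquad\tau_{s_i+1}=x_{j'}+E_i+e_1.$$

At the beat $s_0+3$, execute a test. It compares $x_j+E_0+e_2+e_1$ with $x_{j'}+E_0+e_1+e_2$. This proves a).

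For $i\ge1$, execute mix at the beat $s_i+3$. Then jump by $u_i$, and then by each $v_l$ with $l\ne i$. This route ends at $R+u_i$, and the new content of the register $i$ is
$$\Psi(x_j+e_2,\,x_{j'}+e_1)+\sum_le_{u_l}+\sum_le_{v_l}=x_j*x_{j'}+p,$$
where
$$q=\frac{\psi_2e^{\gamma_Me_1}}{\psi_1e^{\gamma_Me_2}+\psi_2e^{\gamma_Me_1}},\qquad p=\Psi(e_2,e_1)+\sum_le_{u_l}+\sum_le_{v_l}.$$
Neither constant depends on $i,j,j'$. To load a value instead, execute the corresponding instruction at the beat $R+u_i$. At all unused beats, execute mid.

It remains to check that no beat receives two different instructions. Write the beats in base 4.

- A used beat with units digit 0 has the form $u_j+v_i$, and its instruction is $\mathrm{copy}_{v_i}$.
- If the units digit is 1 or 2, this digit and the unique nonzero $v$-digit identify the route.
- If the units digit is 3, either the beat is some $s_i+3$, or it has exactly one $u$-digit equal to 2, which identifies $i$.

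Each route is strictly increasing and stays within the round. ∎

Since $x*x=x$, a round can also keep or copy registers, up to the common shift $p$.

### 5.2 The program

Name the registers $\mathsf f,\mathsf g,\mathsf t,\mathsf a,\mathsf x,\mathsf b,\mathsf a',\mathsf x',\mathsf b',\mathsf c$. Let $P\ge3$ be an integer. The automaton repeats the following *loop*, in which the registers that are not assigned are kept.

1. If $\mathsf g\le\mathsf f$, set $(\mathsf f,\mathsf g)\leftarrow(\text{low},\text{high})$.
2. Once in every $P$ loops, set $\mathsf t\leftarrow\mathsf f*\mathsf t$.
3. If $\mathsf t\le\mathsf g$, make a *renewal*: $\mathsf t\leftarrow\text{high}$, $(\mathsf a,\mathsf x,\mathsf b)\leftarrow(\mathsf a',\mathsf x',\mathsf b')$ and $(\mathsf a',\mathsf x',\mathsf b')\leftarrow(\text{low},\text{seed},\text{high})$.
4. Set $\mathsf c\leftarrow\mathsf a'*\mathsf b'$. If $\mathsf x'\le\mathsf c$, set $\mathsf b'\leftarrow\mathsf c$. Otherwise set $\mathsf a'\leftarrow\mathsf c$.
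5. Set $\mathsf c\leftarrow\mathsf a*\mathsf b$. If $\mathsf x\le\mathsf c$, set $\mathsf b\leftarrow\mathsf c$ and output 0. Otherwise set $\mathsf a\leftarrow\mathsf c$ and output 1.
6. Set $\mathsf c\leftarrow\text{mid}$. Then replace every register $\mathsf r$ by $\mathsf c*\mathsf r$.

Line 5 creates the chaos, and line 6 the contraction. Lines 1 to 4 are needed because the registers may hold degenerate values at the end of the transient. They provide fresh data, at increasingly distant times.

Each line is given a fixed number of rounds, whichever branch is taken. So a loop has a fixed number $L$ of rounds and $\Lambda=LR$ of beats, independent of $P$. The automaton records its position in the loop, the number of loops modulo $P$, and the test bits of the current loop. From any state, it starts a new loop within $\Lambda$ beats.

**Lemma 5.2.** *If $\varepsilon$ is small, no value is truncated after the transient. Moreover, there is a smooth increasing change of coordinate, common to all the registers and depending only on the position of the round in the loop, after which:*

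*a) in lines 1 to 5, kept registers do not change, and $x*y$ becomes $(1-q)x+qy$;*

*b) line 6 multiplies every register other than $\mathsf c$ by a constant $\lambda\in(0,\sqrt q\,]$;*

*c) the values loaded in a given round satisfy $\mathrm{low}<\mathrm{seed}<\mathrm{high}$ and $\mathrm{high}>0$.*

*Proof.* Truncation does not increase absolute values. Each jump adds at most $\varepsilon$, and $|\Psi(s,t)|\le\max\{|s|,|t|\}+\varepsilon$. Therefore, with or without truncation, a round replaces $\|x\|$ by at most $\max\{\|x\|,\delta/4\}+O(\varepsilon)$.

On $[-2\delta,2\delta]^2$ we also have $|\Psi(s,t)|\le|s|+\bar\lambda|t|+\varepsilon$, with $\bar\lambda<1$ independent of small $\varepsilon$. In the last round of line 6, $s=O(\varepsilon)$. So a whole loop replaces $\|x\|$ by at most
$$\bar\lambda\max\{\|x\|,\delta/4\}+O(\varepsilon).$$
After a bounded number of loops, all the values have modulus at most $\delta/2$, and none is truncated.

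After the $l$-th round of a loop, use the coordinate $X=e^{\gamma_M(x-lp)}$. This gives a). Line 6, followed by the return to $l=0$, is an affine map with slope $\lambda=qe^{\gamma_MLp}=q+O(\varepsilon)$ and fixed point $X^*=1+O(\varepsilon)$. Replacing $X$ by $X-X^*$ gives b). Finally, c) follows from Proposition 4.1 c). ∎

Put $\bar q=\max\{q,1-q\}$ and $\kappa_1=\kappa_Z^\Lambda$. We will need
$$\bar q^{\,P/3}<\kappa_1.\tag{2}$$

The constants are chosen in the following order. First comes $\delta$. Next comes $P$, such that (2) holds with $1-\sqrt\kappa$ and $\kappa$ in place of $q$ and $\kappa_Z$. Then come $\varepsilon$, $N$, the network, and finally $\mathcal U$. This completes the construction.

## 6. Asymptotic dynamics

In this section we prove Theorem 2. Fix $\pi\in\mathcal U$.

### 6.1 Contraction

*Proof of part 1).* Let $\mathbf V,\mathbf W\notin\mathcal N$ have the same first $l$ firing sets, and put $d=\|\mathbf V-\mathbf W\|$. The transient contains a bounded number of firings. During it, corresponding states and waiting times differ by $O(d)$, by the Lipschitz properties of Section 2.1. So we may assume that $l$ is large.

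Measure time on each orbit from the first spike of $S$. After the transient, and up to the $l$-th firing, the neurons $S,A_j,C_j$ fire at the same times on both orbits. The automaton goes through the same states. By Proposition 3.1, the spike times of $D$ and $Z$ on the two orbits approach each other exponentially, starting from a difference $O(d)$.

Let $d_k$ be the largest difference between corresponding registers at the start of the loop $k$, in the coordinate of Lemma 5.2. Lines 1 to 5 take convex combinations, or load equal constants, or load seeds that differ by $O(\kappa_1^kd)$. Hence
$$d_{k+1}\le\lambda\max\{d_k,\ C\kappa_1^kd\},$$
and $d_k$ decays exponentially. The values of $\tau$ within a loop are Lipschitz functions of its initial registers and of its seed. By Proposition 4.1 d), there is then $c>0$ such that all corresponding spikes near time $t$ differ by $O(e^{-ct}d)$.

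Every neuron fires or is floored in each time interval of length $2B$. For a fixed order of the spikes, the state after a firing is therefore a Lipschitz function of a bounded number of recent spike times. Finally, the number of firings per unit time is bounded, so the time of the $l$-th firing grows at least linearly with $l$. ∎

### 6.2 Statistics of the output

Define $F:(0,1]\to(0,1]$ by
$$F(z)=\frac zq\quad\text{if }z\le q,\qquad F(z)=\frac{z-q}{1-q}\quad\text{if }z>q.$$
For $n\ge0$, the $n$-th *digit* of $z$ is 0 if $F^n(z)\le q$, and 1 otherwise. Under Lebesgue measure the digits are independent, and equal to 0 with probability $q$.

When $\mathsf a<\mathsf x\le\mathsf b$, line 5 outputs the initial digit of $z=(\mathsf x-\mathsf a)/(\mathsf b-\mathsf a)$ and replaces $z$ by $F(z)$. Line 4 acts in the same way on the primed registers, without output. Line 6 preserves both ratios.

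Take $\mathbf V\notin\mathcal N$, and number the loops from 0 after the transient. The seed available in the loop $k$ is $\xi(w^*+\kappa_1^k\zeta)$, for some number $\zeta=\zeta(\mathbf V)$. A renewal in this loop thus gives the primed registers the ratio
$$z_k(\zeta)=\Xi(\kappa_1^k\zeta)\in(0,1),$$
where $\Xi$ is a fixed smooth function with $\Xi'(0)\ne0$. By lengthening the transient, we may assume that $\zeta$ lies in a fixed interval $[-\zeta_0,\zeta_0]$ on which $\Xi'\neq0$. By Proposition 3.1 c), a property that holds for almost every $\zeta$ holds for almost every $\mathbf V$.

**Lemma 6.1.** *There are infinitely many renewals, in loops $k_1<k_2<\cdots$. For $j$ large,*
$$(1+P/3)k_j\le k_{j+1}\le C_*k_j,\tag{3}$$
*where $C_*$ is a constant. For $j\geq2$, the symbols emitted in the loops $k_j\le k<k_{j+1}$ are the first $k_{j+1}-k_j$ digits of $F^{k_j-k_{j-1}}(z_{k_{j-1}}(\zeta))$.*

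*Proof.* After line 1 of the loop 0 we have $\mathsf f<\mathsf g$. From then on, both registers are only multiplied by $\lambda$ in each loop. The ratio $(\mathsf t-\mathsf f)/(\mathsf g-\mathsf f)$ is preserved by line 6, and is multiplied by $q$ once in every $P$ loops. A renewal occurs when it is at most 1. So there are infinitely many renewals.

After a renewal in the loop $k$, the logarithm of this ratio is $k|\log\lambda|+O(1)$, where the error depends on $\mathbf V$. Therefore
$$\frac{k_{j+1}}{k_j}\longrightarrow1+P\,\frac{\log\lambda}{\log q}\ge1+\frac P2,$$
which gives (3). The last assertion follows from lines 3 to 5. ∎

The seeds converge, so the first digits of $z_k$ carry no information about $\zeta$. The next lemma shows that these digits are used up before the triple is promoted to line 5.

**Lemma 6.2.** *There is $C>0$ such that, for $n\ge Pk/3$ and every measurable $E\subset(0,1]$,*
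$$\mathrm{Leb}\{\zeta\in[-\zeta_0,\zeta_0]:F^n(z_k(\zeta))\in E\}\le C\,\mathrm{Leb}(E).$$

*Proof.* The map $z_k$ has derivative comparable to $\kappa_1^k$ in modulus, and its range is an interval of length $O(\kappa_1^k)$. The branches of $F^n$ have domains of length at most $\bar q^{\,n}$, which is at most $\kappa_1^k$ by (2). The domains that meet the range of $z_k$ therefore have total length $O(\kappa_1^k)$. In each of them, $F^{-n}(E)$ has relative measure $\mathrm{Leb}(E)$. Pulling back by $z_k$ gives the bound. ∎

The renewal times may depend on $\zeta$. For this reason, the next two proofs take a union over all the possible pairs $(k,n)$.

*Proof of part 2).* Exactly one symbol is emitted in each loop, that is, in each time $\Lambda B$.

Fix a word of length $r$ and Bernoulli probability $\varpi$, and fix $\vartheta>0$. Let $N_l(z)$ count the occurrences of the word that start among the first $l$ digits of $z$. Split the starting positions into their classes modulo $r$. Within a class the occurrences are independent, so the exponential bound for binomial tails gives
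$$\mathrm{Leb}\{|N_l-l\varpi|>\vartheta l\}\le Ce^{-cl}.$$
Let $E_n$ be the set of $z$ such that $|N_l(z)-l\varpi|>\vartheta(l+n)$ for some $l$. This inequality forces $l>\vartheta n$, so $\mathrm{Leb}(E_n)$ is exponentially small in $n$.

By Lemma 6.2 and the Borel–Cantelli lemma, for almost every $\zeta$ only finitely many pairs with $n\ge Pk/3$ satisfy $F^n(z_k(\zeta))\in E_n$. Apply this to the pairs $(k_{j-1},\,k_j-k_{j-1})$, using Lemma 6.1. For large $j$ and $k_j\le k\le k_{j+1}$, the number of occurrences in the output that start in the loops $k_j,\dots,k-1$ differs from $(k-k_j)\varpi$ by at most $\vartheta k+r$.

By (3), $k_{j+1}\ge2k_j$ for large $j$. Summing over the blocks, the number of occurrences in the first $k$ loops differs from $k\varpi$ by at most $3\vartheta k+O(\log k)$. It suffices now to intersect over all words and all rational $\vartheta>0$. ∎

*Proof of part 3).* Take a set of positive measure. By countable subadditivity, it has a non-null subset on which the following are constant: the number of symbols emitted before the loop 0, an index $j_0$ from which (3) holds, and $k_{j_0+2}$. By Proposition 3.1 c), the values of $\zeta$ on this subset form a set $Y$ of positive outer measure.

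For large $k$, choose $j$ with $k_{j+1}\le k<k_{j+2}$, and put $n=k_j-k_{j-1}$. By (3),
$$\frac{k}{2C_*^2}\le n\le k_{j+1}-k_j.$$
So the word emitted before the loop $k$, together with the pair $(k_{j-1},n)$, determines the first $n$ digits of $F^n(z_{k_{j-1}}(\zeta))$. There are at most $k^2$ such pairs. By Lemma 6.2, the values of $\zeta$ compatible with a given word lie in a set of measure at most $Ck^2\bar q^{\,k/(2C_*^2)}$. These sets cover $Y$, so the number of words grows exponentially, at a rate independent of $Y$. ∎

### 6.3 The sensitive set

*Proof of part 4).* Suppose that $O_i$ belongs to $J(\mathbf W)$ but not to $J(\mathbf W')$, and that $\mathbf W'$ is close to $\mathbf W$. The waiting time is Lipschitz, so on the orbit of $\mathbf W'$ the neuron $O_i$ is near its threshold just before the first firing. All its incoming synapses are strong. After the firing it is thus either still near its threshold or floored, whereas it is at 0 in $\rho(\mathbf W)$.

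Hence there is $\nu>0$ such that two orbits of $\rho$ which stay at distance less than $2\nu$ have the same output.

By part 3), any small neighborhood of $\mathbf V$ contains two states with different outputs. Their orbits separate by at least $2\nu$, so one of them separates by at least $\nu$ from the orbit of $\mathbf V$.

For the statement in $\Sigma$, let a nonempty open subset of $\Sigma$ flow for a short time. It sweeps out a set of positive measure with the same outputs, and the same argument applies. ∎

## 7. Conclusion

In [2], piecewise contraction reduces the stable dynamics of an IF network to limit cycles. We have shown that this may describe none of the orbits. On an open set of parameters, an inhibitory and piecewise contractive network can have no stable point, and almost all its orbits can share Bernoulli statistics. The generic periodicity of the discrete time model therefore fails in continuous time, when genericity refers to the parameters of a given graph.

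The reason is that the parameters of a network do not act independently on the branches and on the discontinuities of its return map. A neuron that is used several times contributes the same delay each time. This keeps the orbits accumulating on the discontinuity set for all nearby parameters. Along these orbits the margins of the comparisons in line 5 shrink exponentially, instead of behaving like independent random variables.

Our networks are very large, and they are designed rather than random. The perturbations we allow do not include new synapses, transmission delays or noise. The proof also uses the lower bound of the potentials throughout. It does not decide whether the same phenomenon can occur on an open set of parameters for the complete graph.

## 8. Appendix: simultaneous spikes in the clock

We complete the proof of Proposition 3.1. Let $\mathcal N$ be the set of initial states for which one of the neurons $D$, $Z$, $A_j$, $C_j$ ($j\ge1$) has infinitely many ties. Clearly $\rho^{-1}(\mathcal N)=\mathcal N$.

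We go through the neurons in order. For each one, we show that ties either cause a bounded delay or persist forever. Persistence will require the free period of the neuron to equal that of $S$, and will occur only on a null set.

**The neuron $D$.** For $\pi$ near $\pi_0$, the two branches of Step 1 are separated by a value $v_c=o(1)$. It vanishes exactly when $D$ and $S$ have the same free period. From $v_c$ a tie occurs, and the next value is 0.

If $v_c\ne0$, either 0 or its image lies to the right of $v_c$, and Step 1 applies from there.

If $v_c=0$, the tie persists. Only finitely many values of $v$ lead to $v_c$, and $\alpha$ is not one of them, by the choice of $\eta$. Where the first value of $v$ is not $\alpha$, it is a piecewise affine function of $V_D(0)$ with nonzero slopes, apart from finitely many points. So persistence occurs on a null set.

**The neuron $C_0$.** Only a tie with $D$ can prevent Step 2 from starting. At $\pi_0$, suppose that $D$ is on its periodic orbit and that $C_0$ fires with it. The potentials of $C_0$ after the next $N$ spikes of $S$ are piecewise affine functions of $\eta'$, with positive slopes. So, except for finitely many $\eta'$, the neuron $C_0$ has no further tie up to and including the next spike of $D$.

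We choose such an $\eta'$. The property persists when $\pi$ is near $\pi_0$ and $D$ is near its periodic orbit. Hence $D$ floors $C_0$ within a bounded time.

**The neurons $A_j$, $C_j$ and $Z$.** Suppose that the presynaptic neuron has been periodic for one period. Step 3 or Step 4 applies from the first incoming spike that is not a tie. If all the incoming spikes of a whole period, both ends included, are ties, then the neuron runs freely during that period. So $B$ is a multiple of its free period, which must then equal that of $S$, and the ties persist.

For $Z$, a tie means that $w$ equals its threshold. This is a null event by Step 5.

For the chain, number the neurons $C_0,A_1,C_1,\dots$ as $0,1,2,\dots$. Let $i\ge1$ be the first one with persistent ties. One of these ties occurs at a bounded time, with a periodic spike of the neuron $i-1$. The time of this spike is the first spike time of $S$ plus one of countably many constants. Measured from the spikes of $S$, it is congruent to $(i-1)T$ modulo $T_0$, up to $O(\kappa^N)+o(1)$.

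Now trace the spike of the neuron $i$ backwards. A spike of a chain neuron other than $C_0$ occurs at its initial free firing time, or $T_0$ after its own previous spike, or $T$ after a spike of its predecessor.

A spike of $C_0$ is of one of two kinds. It may occur before $C_0$ has felt any input. Otherwise it lies within $O(\kappa^N)+o(1)$ of a spike of $S$. Indeed, $S$ first fires by time $T+o(1)$, and after each spike of $S$ the potential of $C_0$ is at most $\eta'+o(1)$.

This leaves two cases.

- The trace ends at the initial free firing time of a chain neuron. The tie then forces this time to differ from the first spike time of $S$ by one of countably many constants. This is a null event.
- The trace ends at a spike of $C_0$ close to a spike of $S$. The spike of the neuron $i$ is then congruent to $iT$ modulo $T_0$, up to $O(\kappa^N)+o(1)$. Since $T\notin T_0\mathbb Z$, the tie is impossible for $N$ large and $\pi$ near $\pi_0$.

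Therefore $\mathcal N$ is null, and it is empty when no other neuron has the free period of $S$. Outside $\mathcal N$, the transient is uniformly bounded. ∎
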